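\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Almost-Hermitian Random Matrices:\\
Crossover from General Level Statistics to Ginibre Eigenvalue Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complex eigenvalues of $H+i\sqrt t\,A$, where $A$ belongs to the Gaussian Unitary Ensemble and $H$ is an independent Hermitian matrix, random or not, measured in units of its mean level spacing. We assume only a weak local law: many spacings away from the real axis, the Stieltjes transform of $H$ is close to a deterministic constant. For fixed $t$, any limiting level statistics of $H$ produces a limiting process of complex eigenvalues, the zero set of an explicit random entire function. The eigenvalues converge to the determinantal process of Fyodorov, Khoruzhenko and Sommers if and only if the levels of $H$ converge to the sine process. Both statements persist for complex Wigner matrices $A$ with bounded fourth moments when the eigenvectors of $H$ are delocalized. For Gaussian $A$ and $t\to\infty$, however slowly, the bulk correlations are those of Ginibre, provided the local law holds on the scale $t$.
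\end{abstract}
\maketitle

Non-Hermitian random matrices serve as models for resonances in open chaotic systems \cite{FS}, for vortex lines in superconductors \cite{Efetov}, and for the Dirac operator at nonzero chemical potential \cite{Steph}. In each case one asks how the real levels of a Hermitian operator spread into the complex plane.

Far from Hermiticity the local answer is given by Ginibre's correlation functions \cite{Gin}. Fyodorov, Khoruzhenko and Sommers (FKS) \cite{FKS} solved the regime of \emph{weak non-Hermiticity}, where the imaginary parts are of the order of the level spacing, with both parts of the matrix drawn from the Gaussian Unitary Ensemble (GUE). They found a determinantal process interpolating between the sine and Ginibre processes, and predicted that it describes a much wider class of matrices; see also \cite{FKS2}. Akemann, Cikovic and Venker \cite{ACV} gave a full proof of the Gaussian limit and extended it to ensembles with a trace constraint. Ameur and Byun \cite{AB} studied it for Coulomb gases in thin droplets. Osman \cite{Osman} proved it for pairs of Wigner matrices with smooth entry densities, and for matrices which have a small Gaussian component in both parts and obey a multi-resolvent local law. On the global scale, Hall and Ho \cite{HH} computed the Brown measure for a general Hermitian part.

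In all these local results the Hermitian limit has GUE level statistics from the outset. They do not tell us exactly which Hermitian parts lead to the FKS process. Nor do they tell us what replaces it for the others, such as Poissonian or equally spaced levels.

In the present paper we answer both questions for every Hermitian part obeying the weak local law (\ref{L}) below. We construct the weakly non-Hermitian limit for arbitrary limiting level statistics, and show that sine statistics are \emph{necessary and sufficient} for the FKS limit (Theorem 2). We also show that all memory of the level statistics is lost as soon as the rescaled coupling diverges, if the local law holds on the corresponding scale (Theorem 1 and its Corollary). The anti-Hermitian part is Gaussian except in Theorem 3.

To introduce the model, let $H$ be an $N\times N$ Hermitian matrix with eigenvalues $\lambda_l$, which we call levels, and orthonormal eigenvectors $\psi_l$. Let $A$ be an independent GUE matrix with density proportional to $e^{-\Tr A^2/2}$. For $t>0$ put
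\begin{equation}
J=H+i\sqrt t\,A,\qquad p(w)=\det(w-H),\qquad m(w)=\Tr(H-w)^{-1}.
\end{equation}
To look at a matrix $\hat H$ near an energy $E$ where its normalized density of levels is $\varrho$, one takes $H=N\varrho(\hat H-E)$. The parameter $v$ of \cite{FKS} is then given by $t\simeq N\varrho^2v^2$. Our weak local law requires that, for a constant $\mu=h+i\pi$ with $h$ real,
\begin{equation}\label{L}
\lim_{y\to\infty}\limsup_{N\to\infty}\mathbb P\big(|m(iy)-\mu|>\epsilon\big)=0\qquad\text{for all }\epsilon>0 .
\end{equation}
No rate is needed. Conditions of this kind were used by Aizenman and Warzel \cite{AW}.

We write $z=x+iy$, use boldface for $k$-tuples, and denote the Vandermonde determinant by $\Delta$ and the Hilbert--Schmidt norm by $\|\cdot\|$. The centered Gaussian density with variance $t$ in each coordinate is $\varphi_t$. Point processes converge in distribution in the vague topology. Positive constants $C,c_1$ may change from line to line.

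We need the Gaussian result in the following form, from \cite{FKS} and \cite[Theorem 3(b)]{ACV}. Let $|E|<2$ and $\varrho=\sqrt{4-E^2}/2\pi$, let $A'$ be an independent copy of $A$, and take for $H$ the matrix
\[
H^0=N\varrho\Big[\big(1-t/(N\varrho^2)\big)^{1/2}N^{-1/2}A'-E\Big].
\]
The eigenvalues of $J$ then have density proportional to $|\Delta|^2\prod_je^{-V_N(z_j)}$, with $V_N(z)\to Ex/\varrho+y^2/2t$ locally uniformly. Their correlation functions converge locally uniformly to $\det[K_t(z_j,z_l)]$, where
\begin{equation}\label{kernel}
K_t(z_1,z_2)=\frac{e^{-(y_1^2+y_2^2)/4t}}{\sqrt{2\pi t}}\int_{-\pi}^{\pi}\frac{du}{2\pi}\,e^{-2tu^2+iu(z_1-\bar z_2)} .
\end{equation}
This kernel defines the \emph{FKS process}. The levels of $H^0$ converge to the sine process, whose kernel is $\sin\pi(x-x')/\pi(x-x')$. By the estimate (\ref{BMP}) quoted below, $H^0$ obeys (\ref{L}) with $h=-E/2\varrho$, which can be any real number.

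Our first goal is an exact formula for the correlation functions when $H$ is fixed. Let $\tilde H$ be the compression of $H$ to the orthogonal complement of a unit vector $\psi$, and put $q_l=|\psi_l^*\psi|^2$. Its characteristic polynomial is
\begin{equation}\label{r}
\tilde p(w)=p(w)r(w),\qquad r(w)=\sum_l\frac{q_l}{w-\lambda_l},\qquad |r(w)|\le\frac1{|\im w|}.
\end{equation}
Only the spectrum of $\tilde H$ will matter. Let $\nu_x(H,d\tilde H)$ be the image of the measure
\[
t^{1-N}\exp\Big(-\frac1t\sum_l q_l(\lambda_l-x)^2\Big)\,\delta\Big(\sum_l q_l-1\Big)\,\delta\Big(\sum_l q_l\lambda_l-x\Big)\prod_l dq_l,\qquad q_l\ge0 .
\]
Let $\nu_{\mathbf x}(d\tilde H)$ be the result of $k$ successive compressions, with parameters $x_1,\dots,x_k$. By interlacing, a compression of codimension at most $k$ changes the level counting function by at most $k$. Hence
\begin{equation}\label{inter}
|\Tr\phi(\tilde H)-\Tr\phi(H)|\le k\int|\phi'|\qquad\text{if }\phi(\pm\infty)=0 .
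\end{equation}
The definition of $\nu_{\mathbf x}$ requires that no intermediate compression be a scalar matrix. Interlacing guarantees this in all applications below.

The eigenvalues of $J$ are almost surely simple. Let $\mathbf z_I$ run over ordered $k$-tuples of distinct eigenvalues, and let $Z_I$ be the set of the remaining ones. We claim that, for measurable $\Phi\ge0$,
\begin{equation}\label{palm}
\E\sum_I\Phi(\mathbf z_I,Z_I)=\int d^{2k}\mathbf z\,|\Delta(\mathbf z)|^2\varphi_t(\mathbf y)\int\nu_{\mathbf x}(d\tilde H)\,
\E\Big[\Phi(\mathbf z,\operatorname{spec}\tilde J)\prod_{j=1}^k|\det(z_j-\tilde J)|^2\Big],
\end{equation}
where $\tilde J=\tilde H+i\sqrt t\tilde A$ and $\tilde A$ is a GUE matrix of size $N-k$.

This follows from the partial Schur decomposition \cite{EKS,MO,Osman}. Take $k=1$, and first give $H$ an arbitrary density. In an orthonormal basis starting with an eigenvector $\psi$, the matrix $J$ has first row $(z,b^*)$, zeros below $z$, and a lower block $\tilde J$. The Jacobian is $|\det(z-\tilde J)|^2$. The Fubini--Study volume of $\psi$ projects to $\pi^{N-1}\delta(\sum q_l-1)\prod dq_l$. The variables $(x,b/2,\tilde H)$ are the entries of $H$ in this basis, and the density of $\sqrt tA$ equals that of $\sqrt t\tilde A$ times $\varphi_t(y)(\pi t)^{1-N}e^{-\|(H-x)\psi\|^2/t}$. This proves (\ref{palm}) for almost every $H$. For bounded continuous $\Phi$ both sides are continuous in $H$, so it holds for every $H$. Iteration gives general $k$.

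In particular, the $k$-point correlation function is
\begin{equation}\label{Rk}
R_k(\mathbf z)=|\Delta(\mathbf z)|^2\varphi_t(\mathbf y)\int\nu_{\mathbf x}(d\tilde H)\,D(\mathbf z;\tilde H),\qquad
D(\mathbf z;\tilde H)=\E\prod_{j=1}^k|\det(z_j-\tilde J)|^2 .
\end{equation}
Both ingredients have useful representations. On the constraint set, $\sum q_l|\lambda_l-w|^2=\sum q_l(\lambda_l-x)^2+|x-w|^2$. Therefore, for any nonreal $w$,
\begin{equation}\label{tilt}
\int\nu_x(H,d\tilde H)\,\phi=\frac{t\,e^{|x-w|^2/t}}{|p(w)|^2}\,
\E\Big[\phi\;\delta\Big(\sum q_l-1\Big)\delta\Big(\sum q_l\lambda_l-x\Big)\Big],\qquad
\omega_l=\frac t{|\lambda_l-w|^2},
\end{equation}
where the $q_l$ are now independent exponential variables with means $\omega_l$. Next,
\begin{equation}\label{dual}
D(\mathbf z;\tilde H)=\E\det\tilde p(M),\qquad
M=\begin{pmatrix}\operatorname{diag}\mathbf z+Q_1&B\\-B^*&\operatorname{diag}\bar{\mathbf z}+Q_2\end{pmatrix}.
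\end{equation}
Here $Q_1,Q_2$ are GUE matrices and $B$ is a complex Ginibre matrix, all independent, of size $k$ and with entry variance $t$. To check this standard duality, write the $2k$ determinants as integrals over Grassmann vectors $\theta_a$, with signs $e_a=1$ for $a\le k$ and $e_a=-1$ for $a>k$. The average over $\tilde A$ and the average over $M$ produce the same factor $\exp[\frac t2\sum_{a,b}e_ae_b(\bar\theta_a\theta_b)(\bar\theta_b\theta_a)]$.

With these formulas we first examine the regime in which the coupling mixes many levels.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $H$ be deterministic, and let $H$, $t$ and $w=u+i\eta$, $\eta>0$, depend on $N$ so that $\sum_l\omega_l=1$ and $t/\eta^2\to0$. Suppose that, for fixed $\delta>0$ and fixed disjoint compact intervals $I_1,I_2$, each set $u+\eta I_j$ contains at least $\delta\eta^2/t$ levels. Put
\[
x_0=\sum_l\omega_l\lambda_l,\qquad \kappa=\frac1t\min_{a\in\mathbb R}\sum_l\omega_l^2(\lambda_l-a)^2,\qquad \gamma=\frac{1-\kappa}{4\kappa},
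\]
and let $z_0=x_0+iy_0$ with $|y_0|\le(2-\delta)\eta$. Then $\gamma$ is bounded away from $0$ and $\infty$, and for every $k$, locally uniformly in $\zeta_1,\dots,\zeta_k$,}
\begin{equation}\label{gin}
t^kR_k(z_0+\sqrt t\zeta_1,\dots,z_0+\sqrt t\zeta_k)=\det\Big[\frac\gamma\pi\,e^{\gamma(\zeta_j\bar\zeta_l-|\zeta_j|^2/2-|\zeta_l|^2/2)}\Big]_{j,l=1}^k+o(1).
\end{equation}

The equations for $w$ and $x_0$ are finite-$N$ versions of those of Hall and Ho \cite{HH}. The proof follows the scheme of Maltsev and Osman \cite{MO,Osman}, but it needs no Gaussian component in $H$ and no multi-resolvent estimates.

\emph{Proof.} By translation and scaling we may take $w=i$, so that $t\to0$. Put $\sigma_j=t^{-1}\sum\omega_l^2\lambda_l^j$ for $j=0,1,2$. The matrix $\Sigma=(\sigma_{j+l})_{j,l=0,1}$ has trace one, and the levels in $I_1$ and $I_2$ make it uniformly positive definite. Moreover,
\[
\kappa=\sigma_2-\sigma_1^2/\sigma_0,\qquad \sigma_0^2+\sigma_1^2=\sigma_0(1-\kappa)=4\gamma\kappa\sigma_0 .
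\]
This gives the bounds on $\gamma$. Passing to a subsequence, we assume that $\Sigma$ and $b=y_0/2$ converge. By (\ref{inter}), the levels of every compression of codimension at most $k$ satisfy
\begin{equation}\label{mom}
\sum\omega_l=1+O(t),\qquad\sum\omega_l\lambda_l=x_0+O(t),\qquad t^{-1}\sum\omega_l^2\lambda_l^j=\sigma_j+O(t),
\end{equation}
and at least $\delta/2t$ of them lie in each $I_j$. We derive two asymptotic formulas for an arbitrary sequence of such compressions, dropping the tildes. Their errors are therefore uniform over the compressions.

Consider first (\ref{tilt}) with $x=x_0+\sqrt t\re\zeta$. Let $\Xi=t^{-1/2}\sum(q_l-\omega_l)(1,\lambda_l)$. The constraints read $\Xi=(0,\re\zeta)+O(\sqrt t)$, and this change of variables in the delta functions gives a factor $1/t$. Each summand of $\Xi$ has scale at most $\sqrt t$, so $\Xi$ is asymptotically Gaussian with covariance $\Sigma$. The variable $r(i)$ has mean $-\sigma_1-i\sigma_0+O(t)$ and variance $O(t)$.

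Regard $r(i)$ as a point of $\mathbb R^2$. For $\tau,\theta\in\mathbb R^2$,
\[
\big|\E e^{i\tau\cdot\Xi+i\theta\cdot r(i)}\big|=\prod_l(1+\omega_l^2\alpha_l^2)^{-1/2},\qquad
\alpha_l=t^{-1/2}(\tau_1+\tau_2\lambda_l)+O(|\theta|).
\]
In any pair of levels, one from $I_1$ and one from $I_2$, at least one has $|\tau_1+\tau_2\lambda_l|\ge c_1|\tau|$. For fixed $\theta$, small $t$ and $|\tau|\ge1$, the product is thus at most $(1+c_1t|\tau|^2)^{-\delta/4t}\le C|\tau|^{-4}$. We may therefore invert the Fourier transform in $\tau$ and use dominated convergence. The density of $\Xi$ converges uniformly, and conditionally on the constraints $r(i)$ still concentrates at $-\sigma_1-i\sigma_0$. Since $|r(i)|\le1$ on the constraint set,
\begin{equation}\label{bos}
\int\nu_x(H,d\tilde H)\,|r(i)|^{2j}=\frac{e^{(x^2+1)/t}}{|p(i)|^2}
\Big[\frac{e^{-(\re\zeta)^2/2\kappa}}{2\pi\sqrt{\kappa\sigma_0}}\,(4\gamma\kappa\sigma_0)^j+o(1)\Big].
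\end{equation}

Consider next (\ref{dual}) with $z_j=z_0+\sqrt t\zeta_j$. Put $c=\sqrt{1-b^2}$, which is bounded below, and $\zeta=\operatorname{diag}(\zeta_j)$. Write the polar decomposition of $B$ as $(c+\sqrt tY)U$, with $Y$ Hermitian and $U$ Haar unitary. Shifting the contours of the diagonal entries of $Q_1,Q_2$, we write the diagonal blocks of $M$ as $ib+\sqrt tX_1$ and $-ib+\sqrt tU^*X_2U$, with $X_1,X_2$ Hermitian. After a unitary conjugation,
\[
M=M_0+\sqrt tW,\qquad M_0=\begin{pmatrix}ib&c\\-c&-ib\end{pmatrix},\qquad W=\begin{pmatrix}X_1&Y\\-Y&X_2\end{pmatrix},
\]
with $M_0^*=-M_0$ and $M_0^2=-1$. Normalize Lebesgue measure on Hermitian matrices by $\int e^{-\Tr X^2/2}dX=1$. The Wishart density of $BB^*$ gives
\begin{align}
D&=\frac{(2\pi)^{k/2}e^{\Theta}|p(i)|^{2k}}{t^{k^2/2}\prod_{j<k}j!}\int dU\,dX_1\,dX_2\,dY\;\mathcal J(Y)\,\mathcal I(W)\,e^{\Tr(X_1\zeta+X_2U\bar\zeta U^*)},\label{D}\\
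\mathcal I(W)&=e^{-\|W\|^2/2+t^{-1/2}\Tr(M_0+x_0)W}\prod_l\det\big(1+\sqrt t(M_0-\lambda_l)^{-1}W\big).\label{I}
\end{align}
Here $\Theta=-t^{-1}\sum_j[\re(z_j-ib)^2+c^2]$. In terms of the eigenvalues $Y_j$ of $Y$, the Jacobian $\mathcal J$ is $\prod_{j,l}(2c+\sqrt t(Y_j+Y_l))$ on the set $c+\sqrt tY>0$, and zero elsewhere.

Fix $W$ and expand the logarithm of the product in (\ref{I}), using $(M_0-\lambda)^{-1}=-(M_0+\lambda)/(1+\lambda^2)$. By (\ref{mom}) the linear terms cancel up to $O(\sqrt t)$. The terms of order three and higher are $O(\sum\omega_l^{3/2})=O(\sqrt t)$. With $X_\pm=X_1\pm X_2$, block multiplication gives
\[
(1+\lambda^2)\|W\|^2+\Tr\big((M_0+\lambda)W\big)^2=(1+\lambda^2)\Tr X_-^2+\Tr(2cY-ibX_--\lambda X_+)^2 .
\]
Summing with the weights $\omega_l^2/t$ we obtain
\begin{equation}\label{Ilim}
\mathcal I(W)=\exp\Big\{-\tfrac12\Tr\Big[X_-^2+\kappa X_+^2+\sigma_0\big(2cY-ibX_--\tfrac{\sigma_1}{\sigma_0}X_+\big)^2\Big]\Big\}+o(1).
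\end{equation}

To dominate the integrand, put $d=\sqrt t\|W\|$, $\mathcal K_0=MM^*-1$, $\mathcal K_1=M+M^*$ and $\mathcal E_l=(\mathcal K_0-\lambda_l\mathcal K_1)/(1+\lambda_l^2)$. The $l$-th determinant in (\ref{I}) has squared modulus $\det(1+\mathcal E_l)$. By (\ref{mom}), $\frac12\sum\Tr\mathcal E_l$ cancels the real part of the exponent in (\ref{I}) up to $O(d+d^2)$. Hence
\[
\log|\mathcal I|=-\tfrac12\sum_l\Tr\big[\mathcal E_l-\log(1+\mathcal E_l)\big]+O(d+d^2).
\]
We have $x-\log(1+x)\ge\frac14\min(|x|,x^2)$. So all terms of the sum are nonnegative, and each pair of levels from $I_1$ and $I_2$ contributes at least $c_1\min(\mathcal K,\mathcal K^2)$, where $\mathcal K=\|\mathcal K_0\|+\|\mathcal K_1\|$.

Now $\mathcal K_1=2\sqrt t\operatorname{diag}(X_1,X_2)$, and the upper left block of $\mathcal K_0$ is $tX_1^2+(c+\sqrt tY)^2-c^2$. As $c+\sqrt tY>0$, these give $d\le C\mathcal K$ when $\mathcal K\le1$. When $\mathcal K>1$ we have $d^2\le C(1+\|M\|^2)\le C\mathcal K$. Thus each of at least $\delta/2t$ disjoint pairs contributes at least $c_1d^2$, and $|\mathcal I|\le Ce^{-c_1\|W\|^2}$ for small $t$.

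We may therefore insert (\ref{Ilim}) and $\mathcal J\to(2c)^{k^2}$ in (\ref{D}). The Gaussian integrals over $Y$ and then over $X_\pm$ give
\[
(4\kappa\sigma_0)^{-k^2/2}\exp\Big\{\frac{1+\kappa}{4\kappa}\re\Tr\zeta^2+\gamma\Tr\zeta U\bar\zeta U^*\Big\}.
\]
The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} reads
\[
|\Delta(\zeta)|^2\int e^{\gamma\Tr\zeta U\bar\zeta U^*}dU=\gamma^{-k(k-1)/2}\det[e^{\gamma\zeta_j\bar\zeta_l}]\prod_{j<k}j! .
\]
It yields
\begin{equation}\label{fer}
|\Delta(\mathbf z)|^2D=\Big(\frac{2\pi}t\Big)^{k/2}e^\Theta|p(i)|^{2k}
\bigg[\frac{e^{\frac{1+\kappa}{4\kappa}\re\Tr\zeta^2}\det[e^{\gamma\zeta_j\bar\zeta_l}]}{(4\kappa\sigma_0)^{k^2/2}\,\gamma^{k(k-1)/2}}+o(1)\bigg].
\end{equation}

Insert (\ref{fer}) in (\ref{Rk}) and integrate out the compressions in reverse order. By (\ref{r}), the $j$-th compression calls for (\ref{bos}) with exponent $2j$, and all powers of $|p(i)|$ cancel. The constants multiply to $(\gamma/\pi t)^k$. The exponent attached to each point is
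\[
-\frac{y^2}{2t}+\frac{x^2+1-\re(z-ib)^2-c^2}t-\frac{(\re\zeta)^2}{2\kappa}+\frac{1+\kappa}{4\kappa}\re\zeta^2=-\gamma|\zeta|^2,
\]
because the first two terms add up to $(\im\zeta)^2/2$. This is (\ref{gin}). $\square$

\medskip\noindent\textbf{Corollary.} \emph{Let $H$ be deterministic, let $t\to\infty$ at any rate, and suppose that $m(ity)\to\mu=h+i\pi$ for every $y>0$. Then (\ref{gin}) holds with $\gamma=1/4$ at any points $z_0$ with $|x_0|\le Ct$ and $|y_0|\le(2\pi-\delta)t$.}

\emph{Proof.} By Vitali's theorem $m(t\,\cdot)\to\mu$ locally uniformly in the upper half-plane. Brouwer's theorem gives a solution of $w=x_0-t\,\overline{m(w)}$ with $w=x_0-t\bar\mu+o(t)$. This equation says exactly that $\sum\omega_l=1$ and $\sum\omega_l\lambda_l=x_0$. We have $\eta\sim\pi t$, and $t^{-1}\sum\delta_{\lambda_l/t}$ converges vaguely to Lebesgue measure, so Theorem 1 applies. Finally, $\sigma_2-\sigma_0+2i\sigma_1=tm'(w)\to0$, whence $\kappa\to1/2$. $\square$

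\medskip
If $H$ is random and the hypothesis of the Corollary holds in probability, conditioning on $H$ gives convergence in distribution to the Ginibre process.

We now turn to weak non-Hermiticity, where $t$ is fixed and the individual levels matter. Extend $A$ to an infinite GUE array, and let $A_{S,T}$ be its submatrix with rows $S$ and columns $T$. Define $[\det A_{S,T}]$ by expanding the determinant and replacing every product $A_{ab}A_{ba}$, $a\ne b$, by $A_{ab}A_{ba}-1$. For a function $P$ with zeros $\lambda_l$ put $P_S(w)=P(w)/\prod_{l\in S}(w-\lambda_l)$.

\medskip\noindent\textbf{Theorem 2.} \emph{Fix $t>0$ and assume (\ref{L}).}

(a) \emph{Suppose that the levels of $H$ converge to a point process $\xi=\{\lambda_l\}$. Then there is an entire function $P$ with zeros $\xi$, determined by}
\begin{equation}\label{P}
P(i)=1,\qquad-\frac{P'(w)}{P(w)}=\mu+\lim_{y\to\infty}\sum_l\Big(\frac1{\lambda_l-w}-\frac1{\lambda_l-iy}\Big),
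\end{equation}
\emph{where the limit is in probability. The eigenvalues of $J$ converge to the zeros of the random entire function}
\begin{equation}\label{f}
f(z)=\sum_{S\ \mathrm{finite}}(-i\sqrt t)^{|S|}\,[\det A_{S,S}]\int P_S(z+s)\,\varphi_t(s)\,ds .
\end{equation}
\emph{Here $A$ is independent of $\xi$, the series converges in $L^2$ given $\xi$, and $f\not\equiv0$ almost surely.}

(b) \emph{The eigenvalues of $J$ converge to the FKS process with kernel $K_t$ if and only if the levels of $H$ converge to the sine process.}

\medskip
This is the main result of the paper. Second moments of expansions in minors were used to control characteristic polynomials outside the spectrum in \cite{BCG}; see \cite{FG} for the elliptic ensemble. The link between non-Hermiticity and the heat operator is the theme of \cite{HH2}. Here we use these ideas inside the spectrum.

\emph{Proof of} (a). A holomorphic self-map of the upper half-plane is bounded on compact sets in terms of its value at one point. So (\ref{L}) makes the random functions $m$ tight. Every subsequential limit $m_\infty$ satisfies $m_\infty(iy)\to\mu$ in probability, hence almost surely along some sequence $y_n\to\infty$. By Skorokhod's representation and conditioning, it suffices to treat deterministic $H$ with
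\begin{equation}\label{det}
m\to m_\infty\ \text{ locally uniformly},\qquad m_\infty(iy_n)\to\mu .
\end{equation}

The levels then converge to a locally finite configuration $\xi$, and we label them so that each $\lambda_l$ converges. The inequality
\begin{equation}\label{tail}
\sum_{|\lambda_l|>y_n}(1+\lambda_l^2)^{-1}\le 2\im m(iy_n)/y_n
\end{equation}
lets us pass to the limit in the sums for $\im m(w)$ and for $m(w)-m(w')$. Since $\im\mu>0$, the first shows that $\xi$ is infinite. The second shows that $m_\infty$ is the right-hand side of (\ref{P}). In the random case the law of $m_\infty$ is therefore determined by that of $\xi$.

Our basic estimate holds for any Hermitian matrix. Let $\im w_0>0$, $\epsilon_0=\im m(w_0)/\im w_0$ and $0\le\theta\le1/(2\epsilon_0)$. Applying $\log a\le a-1$ to each factor, divided by $|w_0-\lambda_l|^2$, we find
\begin{align}
\sum_S\theta^{|S|}|S|!\,|p_S(w_0+w)|^2&=\int_0^\infty e^{-s}\prod_l\big(|w_0+w-\lambda_l|^2+\theta s\big)\,ds\nonumber\\
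&\le2|p(w_0)|^2\,e^{2|m(w_0)||w|+\epsilon_0|w|^2}.\label{key}
\end{align}
With $w_0=i$, this and Vitali's theorem show that $P_N=p/p(i)$ converges locally uniformly to an entire function $P$ as in (\ref{P}). With $w_0=iy_n$ and $n$ large, it shows that for any $\theta,\epsilon>0$ and all large $N$,
\begin{equation}\label{growth}
\sum_S\theta^{|S|}|S|!\,|P_{N,S}(w)|^2\le Ce^{\epsilon|w|^2}.
\end{equation}
By Fatou's lemma the inequalities (\ref{key}) and (\ref{growth}) also hold for $P$.

Let $f_N(z)=\det(z-J)/p(i)$ and $G(w)=(w-H)^{-1}$. Treat the $A_{ab}$ as independent variables and put $\mathcal L=\sum_{a<b}\partial^2/\partial A_{ab}\partial A_{ba}$. The bracket is the operator $e^{-\mathcal L}$. Antisymmetry of the determinant gives $\mathcal Lf_N=\frac t2\partial_z^2f_N$, so $f_N=e^{-\mathcal L}e^{t\partial_z^2/2}f_N$. Expanding $\det(1-i\sqrt tAG)$ in minors, we get
\begin{equation}\label{exp}
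f_N(z)=\sum_{|S|=|T|}(-i\sqrt t)^{|S|}\,[\det A_{S,T}]\int(P_N\det G_{T,S})(z+s)\,\varphi_t(s)\,ds .
\end{equation}

By unitary invariance we may take $H$ diagonal. Then (\ref{exp}) is (\ref{f}) with $P_N$ in place of $P$. For $a\ne b$ the variables $1$, $A_{ab}$, $A_{ba}$, $|A_{ab}|^2-1$ are orthonormal. Hence the $[\det A_{S,S}]$ are orthogonal, with squared norms $|S|!$. Jensen's inequality and (\ref{growth}) give $\E|f_N(z)|^2\le Ce^{\epsilon|z|^2}$. They also give convergence of (\ref{f}) and the same bound for $f$.

Taking $\theta=2t$, we see that the terms with $|S|>n_0$ have total squared norm $O(2^{-n_0})$. For $\im w\ge1$ we have $|w-\lambda|^{-2}\le2(1+|w|^2)/(1+\lambda^2)$. So for $\im z\ge1$, the terms with $|S|\le n_0$ that contain a distant level are uniformly small by (\ref{tail}). Each of the finitely many remaining terms converges. Thus $f_N(z)\to f(z)$ in $L^2$ for $\im z\ge1$.

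Vitali's theorem for $L^2$-valued functions extends the convergence to the whole plane. Cauchy's formula then shows that $f$ has an entire version and that $f_N\to f$ locally uniformly in probability. The second-moment bound shows that $f$ has order at most two.

It remains to examine $f$ near $iy_n$. By (\ref{det}) and $|m_\infty'(w)|\le\im m_\infty(w)/\im w$, we have $P(iy_n+w)/P(iy_n)\to e^{-\mu w}$. Apply (\ref{key}) to $P$, with $w_0=iy_n$ and $\theta=1/(2\epsilon_0)\to\infty$. This dominates the integrand of the term $S=\emptyset$. It also bounds the squared norm of the sum of all other terms by $C|P(iy_n)|^2t/\theta$. Consequently $f(iy_n+z)/P(iy_n)\to e^{t\mu^2/2-\mu z}$ in $L^2$, locally uniformly in $z$. Therefore $f\not\equiv0$ almost surely, and
\begin{equation}\label{inf}
f'(iy_n)/f(iy_n)\to-\mu\quad\text{in probability}.
\end{equation}
Hurwitz's theorem now gives convergence of the zeros. $\square$

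\medskip
\emph{Proof of} (b). Choose $E$ so that $H^0$ has the same $\mu$ as $H$, and let $f^0$ be its function (\ref{f}). By (a) and (\ref{kernel}), the zeros of $f^0$ form the FKS process. The law of $f$ depends only on $t$, $\mu$ and the law of $\xi$, so sine statistics are sufficient.

Conversely, suppose that the eigenvalues of $J$ converge to the FKS process. Take any subsequence along which $m$ converges in law, with associated $\xi$ and $f$. We must show that $\xi$ is the sine process. Couple $f$ and $f^0$ so that they have the same zeros. By Hadamard's theorem $f/f^0$ is the exponential of a polynomial of degree at most two. By (\ref{inf}), with a common sequence $y_n$, this polynomial is constant. Thus $f$ and $f^0$ have the same law up to scalar factors.

We now recover the correlations of $\xi$ from this law by a formula that undoes the perturbation. Let $f$ be an entire function with simple zeros. For an ordered $k$-tuple $\mathbf z_I=(z_1,\dots,z_k)$ of distinct zeros put $f_I(z)=f(z)/\prod_j(z-z_j)$. Fix $\mathbf a\in\mathbb R^k$ and define
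\[
\ell_I(\mathbf u)=\frac{\Delta(\mathbf u)}{\Delta(\mathbf z_I)}\prod_{j=1}^k\frac{f_I(u_j)}{f_I(z_j)},\qquad
g(\mathbf z)=\prod_{j=1}^ke^{-(z_j-a_j)^2/8t},
\]
\begin{equation}\label{T}
\mathcal T(f)=\sum_I\iint g(\mathbf z_I+\mathbf s)\,\ell_I(\mathbf z_I+\mathbf s+i\mathbf s')\,\varphi_t(\mathbf s)\varphi_t(\mathbf s')\,d\mathbf s\,d\mathbf s' .
\end{equation}
Multiplying $f$ by a scalar does not change $\mathcal T(f)$. Let $F(\xi)$ be the sum of $g(\lambda_{l_1},\dots,\lambda_{l_k})$ over distinct indices. For a matrix $X$, define $F(X)$ in the same way from its eigenvalues. We shall prove that, under (\ref{det}) and if $f$ has simple zeros almost surely,
\begin{equation}\label{inv}
\E\,\mathcal T(f)=F(\xi).
\end{equation}

At finite $N$ the argument is a complexified form of the representation of Dyson's Brownian motion by Katori and Tanemura \cite{KT}. The function $F(X)$ is entire in $X$, and $|F(X)|\le N^ke^{\|\im X\|^2/8t}$ by Schur's inequality. The law of the Ginibre matrix $A'+iA$ is invariant under multiplication by a phase. The mean value property therefore gives
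\[
F(H)=\E\,F(J+\sqrt tA')=\E\,\Psi(J),\qquad\Psi(X)=\E_{A'}F(X+\sqrt tA').
\]
The function $\Psi$ is entire and invariant under unitary conjugations, hence under all similarities. For $X=\operatorname{diag}(z)$ with distinct real entries, the eigenvalue density of $X+\sqrt tA'$ \cite{Joh} gives
\[
\Psi(X)=\frac{\E[\Delta(z+s)F(z+s)]}{\Delta(z)}=\frac{\E[\Delta(z+s+is')F(z+s)]}{\Delta(z)} .
\]
Here $s,s'\in\mathbb R^N$ are independent with density $\varphi_t$, and the second equality holds because $\Delta$ is harmonic. The formula extends to complex $z$ by analyticity. In the term of $F$ indexed by $I$, averaging over $s_j+is_j'$ for $j\notin I$ sets these variables to zero. The remaining ratio of Vandermonde determinants is $\ell_I$. Hence $\Psi(J)=\mathcal T(f_N)$, and $\E\,\mathcal T(f_N)=F(H)$. By (\ref{tail}), $F(H)\to F(\xi)$.

To pass to the limit in $\E\,\mathcal T(f_N)$ we need the following bound. For every $k$, every $\epsilon>0$ and all large $N$,
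\begin{equation}\label{apriori}
\int\nu_{\mathbf x}(d\tilde H)\,D(\mathbf u;\tilde H)\le Ce^{\epsilon(|\mathbf x|^2+|\mathbf u|^2)} .
\end{equation}
To prove it, let $w_0=iy_n$ with $n$ large, and let $\tilde H$ be any compression of codimension at most $k$, with Stieltjes transform $\tilde m$. By (\ref{inter}), $|\tilde m(w_0)|\le C$, and so $\epsilon_0=\im\tilde m(w_0)/y_n\le C/y_n$. Apply (\ref{key}) to each eigenvalue of $M$ in (\ref{dual}). Their squared moduli sum to at most $\|M\|^2$, so
\[
D(\mathbf u;\tilde H)\le C|\tilde p(w_0)|^{2k}e^{\epsilon|\mathbf u|^2}.
\]

Next use (\ref{tilt}) at $w_1=x+i(y_n+\delta|x|)$, with $0<\delta<1$. For real $\lambda$ we have $|\lambda-w_0|\le3|\lambda-w_1|/\delta$. It follows that $\im\tilde m(w_1)/\im w_1\le9\epsilon_0/\delta^2$ and $|\tilde m(w_1)|\le C+6\epsilon_0|x|/\delta$. So (\ref{key}), with base point $w_1$, gives
\[
|\tilde p(w_0)/\tilde p(w_1)|^2\le2e^{C|x|+60\epsilon_0x^2/\delta^2}.
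\]
Since $\xi$ is infinite, interlacing provides two levels $\lambda_l,\lambda_{l'}$ of $\tilde H$ in a fixed compact set, at distance at least one. Conditioning on all the other $q$'s bounds the density in (\ref{tilt}) by $1/(\omega_l\omega_{l'})\le C(1+x^2)^2$. Also $e^{|x-w_1|^2/t}\le Ce^{2\delta^2x^2/t}$.

Choosing first $\delta$ small and then $n$ large, we find that $\nu_x(\tilde H,\cdot)$ has mass at most $Ce^{\epsilon x^2}|\tilde p(w_0)|^{-2}$. Integrating out the compressions in reverse order, with $|r(w_0)|\le1$, proves (\ref{apriori}).

Write (\ref{T}) as $\int g\ell\,d\Omega$, where $d\Omega$ comprises the sum over $I$ and the Gaussian integrals. Put $\rho^2=|\mathbf z_I|^2+|\mathbf s|^2+|\mathbf s'|^2$. For a small fixed $\epsilon_1>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\int_{\rho\ge R}|g\ell|\,d\Omega\le e^{-\epsilon_1R^2/2}\sqrt{\mathcal N\mathcal M},\qquad
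\mathcal N=\int e^{2\epsilon_1\rho^2}|g\ell|^2d\Omega,\qquad\mathcal M=\int e^{-\epsilon_1\rho^2}d\Omega .
\end{equation}
In (\ref{palm}) the denominator of $|\ell_I|^2$ cancels exactly. With $\mathbf u=\mathbf z+\mathbf s+i\mathbf s'$ and any $\phi\ge0$,
\begin{equation}\label{second}
\E\sum_I\phi(\mathbf z_I)|\ell_I(\mathbf z_I+\mathbf s+i\mathbf s')|^2
=\int d^{2k}\mathbf z\,\phi(\mathbf z)\,\varphi_t(\mathbf y)|\Delta(\mathbf u)|^2\int\nu_{\mathbf x}(d\tilde H)D(\mathbf u;\tilde H).
\end{equation}
The product $|g(\mathbf z+\mathbf s)|^2\varphi_t(\mathbf y)\varphi_t(\mathbf s)\varphi_t(\mathbf s')$ is at most $Ce^{-c_1\rho^2}$. So (\ref{apriori}) gives $\E\mathcal N\le C$ for $f_N$. By (\ref{Rk}) it also gives $R_j(\mathbf z)\le Ce^{\epsilon|\mathbf z|^2}$ for $j\le2k$, whence $\E\mathcal M^2\le C$.

By H\"older's inequality, $\sqrt{\mathcal N\mathcal M}$ is bounded in $L^{4/3}$ for $f_N$, and by Fatou's lemma also for $f$. With a continuous compactly supported cutoff in $\rho$, the functional (\ref{T}) converges in probability, because the zeros of $f$ are simple. Equation (\ref{CS}) supplies uniform integrability and removes the cutoff. This proves (\ref{inv}).

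To average (\ref{inv}) over $\xi$ we still need $\E|\mathcal T(f^0)|<\infty$ without conditioning. For $H^0$, the joint eigenvalue density shows that the full expectation of the sum in (\ref{second}) equals
\[
\int d^{2k}\mathbf z\,\phi(\mathbf z)\,R^0_k(\mathbf u)\prod_je^{V_N(u_j)-V_N(z_j)},
\]
where $R_k^0$ is the correlation function of the Gaussian model. By (\ref{kernel}) and Hadamard's inequality, the factor multiplying $\phi$ converges locally uniformly to a limit bounded by $C\varphi_t(\mathbf y)e^{C\rho}$. Fatou's lemma with a cutoff, followed by monotone convergence, gives $\E\mathcal N<\infty$ for $f^0$. Also $\E\mathcal M<\infty$, since $K_t$ is bounded. So $\mathcal T(f^0)$ is integrable by (\ref{CS}).

The FKS process is simple, so (\ref{inv}) applies to both $f$ and $f^0$. Hence $\E F(\xi)=\E\,\mathcal T(f^0)=\E F(\xi^0)$, where $\xi^0$ is the sine process. This holds for all $k$ and $\mathbf a$. By uniqueness of two-sided Laplace transforms, $\xi$ and $\xi^0$ have the same factorial moment measures. These have densities at most one, so they determine the law. $\square$

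\medskip
Let us give some examples. Let $\hat H$ have the spectrum of a $\beta$-ensemble with an analytic, regular one-cut potential, in the sense of assumptions (A1)--(A4) of Bourgade, Mody and Pain \cite{BMP}. Let $E$ be a bulk point, $\varrho$ the equilibrium density there, and $m_V$ the Stieltjes transform of the equilibrium measure. For $H=N\varrho(\hat H-E)$, their Theorem 1.1 gives
\begin{equation}\label{BMP}
\E\big|m(iy)-\varrho^{-1}m_V\big(E+iy/(N\varrho)\big)\big|^2\le C/y^2,\qquad0<y\le c_1N,
\end{equation}
locally uniformly in $E$. Thus (\ref{L}) holds. For $\beta=2$ the levels converge to the sine process \cite{Deift}. The FKS limit therefore holds for these unitary invariant Hermitian parts, with the true density in place of the semicircle, as predicted in \cite{FKS}.

For the Gaussian $\beta$-ensembles with $\beta\ne2$, including the orthogonal one, the levels converge to the $\mathrm{Sine}_\beta$ process \cite{VV}. The weakly non-Hermitian limit then exists and is \emph{not} the FKS process. The same is true for $\lambda_l=l-\lfloor N/2\rfloor$. It is also true for independent levels with a bounded density that is positive and H\"older continuous near $E$. In that case $\operatorname{Var}m(iy)\le C/y$ and $\xi$ is Poissonian. In all these examples the Corollary gives Ginibre statistics throughout $1\ll t\ll N$. The Gaussian case shows that the condition $t\to\infty$ cannot be dropped.

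Finally, the anti-Hermitian part need not be Gaussian at weak non-Hermiticity.

\medskip\noindent\textbf{Theorem 3.} \emph{Let the matrix $A$ in $J$ be Hermitian and independent of $H$. Let its entries on and above the diagonal be independent and centered, with variance one, uniformly bounded fourth moments, and $\E A_{ab}^2=0$ for $a\ne b$. Assume (\ref{L}), and that $\max_{|\lambda_l|\le R}\|\psi_l\|_\infty\to0$ in probability for every $R$. Then, for fixed $t$, both parts of Theorem 2 hold, with the same Gaussian series (\ref{f}).}

\emph{Proof.} As before, we may assume that $H$ is deterministic and satisfies (\ref{det}) and the delocalization condition. It suffices to show that $f_N$ has the same limit in law as for Gaussian $A$.

The identity (\ref{exp}) is algebraic and still holds. Its part with $|S|=n$ is a combination of bracketed monomials, indexed by the bijections $\chi:S\to T$. Each is a product of independent centered factors, one for each unordered pair $\{a,\chi(a)\}$, and has second moment at most $C^n$. Two monomials are orthogonal unless they involve the same pairs, and at most $3^n$ of them do. So the second moment of any such combination is at most $C^n$ times the sum of its squared coefficients.

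By the Cauchy--Binet formula, $\sum_{|S|=|T|=n}|P_N\det G_{T,S}|^2=\sum_{|S|=n}|P_{N,S}|^2$. Hence (\ref{growth}), with $\theta$ large, shows that $f_N$ is tight and that the terms of large degree $n$ are uniformly negligible. It is therefore enough to compare the terms of bounded degree, at finitely many points with $\im z\ge1$.

For $\im w\ge1$ we have $\|G(w)\|^2\le C(1+|w|^2)$. Split $G$ into the parts with $|\lambda_l|\le R$ and $|\lambda_l|>R$. The first has bounded rank and delocalized eigenvectors. The second has small Hilbert--Schmidt norm by (\ref{tail}). Therefore, for each such $w$,
\[
\varepsilon_N(w):=\max_a(G^*G)_{aa}+\sum_a|G_{aa}|^2\to0 .
\]
Now use $|\det G_{T,S}|^2\le n!\sum_\chi\prod_{a\in S}|G_{\chi(a)a}|^2$ and the normality of $G$. The sum of $|\det G_{T,S}|^2$ over $S\cap T\ne\emptyset$ is at most $C_n\varepsilon_N\|G\|^{2n-2}$. So is the sum over those $S,T$ whose union contains a given index. By (\ref{growth}) and dominated convergence, the corresponding sums of squared coefficients in (\ref{exp}) tend to zero, uniformly in the given index.

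We may thus drop the terms with $S\cap T\neq\emptyset$. What remains is multilinear in the independent blocks $\sqrt2(\re A_{ab},\im A_{ab})$, $a<b$, each of which is centered and orthonormal with bounded fourth moments. The influence of a block, that is, the sum of the squared coefficients involving it, tends to zero uniformly.

We conclude by the invariance principle \cite{MOO}. Let $Q$ be a real multilinear polynomial in such blocks, with bounded degree, bounded $L^2$ norm and uniformly vanishing influences. Then Gaussian replacement of the blocks changes $\E\phi(Q)$ by $o(1)$ whenever $\phi'''$ is bounded. Applying this to real linear combinations of the real and imaginary parts of the chosen values completes the proof. $\square$

\medskip
In conclusion, under a weak local law the spectrum at weak non-Hermiticity is an explicit random transform of the level process of the Hermitian part. The FKS process is the transform of the sine process and of no other. For a Gaussian perturbation and a locally constant density of levels, all these statistics cross over to Ginibre's as soon as $t\to\infty$. At fixed $t$ we have proved convergence in distribution, not pointwise convergence of the averaged correlation functions, and we have not treated the Ginibre regime for non-Gaussian $A$.

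\end{document}
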